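# A PROJECTION PROOF OF SPARSE RECOVERY UNDER THE COHERENCE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be a real matrix with unit-norm columns and coherence $M$, and let $b=AX_0$, where $X_0$ has fewer than $\frac12(1+1/M)$ nonzero components. A theorem of Fuchs states that $\ell_1$ minimization recovers $X_0$, and that $\ell_1$-penalized least squares with a small penalty has a unique solution, with the support and signs of $X_0$. We show that one elementary inequality, combined with Pythagoras' theorem, proves both statements. No subgradient, dual vector or estimate of an inverse matrix is needed.

**Keywords:** Sparse representations, coherence, linear programming, quadratic programming, orthogonal projection.

## 1. INTRODUCTION

Let $A$ be a real $(n,m)$ matrix, $m>n$, whose columns $a_j$ have unit Euclidean norm. We observe $b=AX_0$, where $X_0$ has $p\ge1$ nonzero components, located on a set $S$. Three problems are commonly used to look for $X_0$:

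$$\min_X\ \|X\|_0\quad\text{subject to}\quad AX=b, \qquad (P_0)$$

$$\min_X\ \|X\|_1\quad\text{subject to}\quad AX=b, \qquad (LP)$$

$$\min_X\ F(X)=\tfrac12\|AX-b\|_2^2+h\|X\|_1,\quad h>0. \qquad (QP)$$

Here $\|X\|_0$ counts the nonzero components of $X$. We write $\bar A$ for the columns of $A$ indexed by $S$, and $\bar X$ for the components of $X$ indexed by $S$.

Extending a result of (Donoho, 2001) on pairs of orthonormal bases, Fuchs showed that a single sparsity condition governs all three problems (Fuchs, 2003). We prove his theorem in the following form. Assume that

$$p<\frac12\Big(1+\frac1M\Big),\qquad M=\max_{i\ne j}|a_i^Ta_j|. \qquad (1)$$

Then $\bar A$ has full column rank, and:

**(a)** For every $h>0$, (QP) has a unique solution $X^*$, and $X^*$ vanishes outside $S$.

**(b)** The formula

$$\bar X^*=\bar X_0-h\,(\bar A^T\bar A)^{-1}\operatorname{sign}\bar X_0 \qquad (2)$$

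holds whenever its right-hand side has the same signs as $\bar X_0$. In particular it holds for all small enough $h>0$.

**(c)** $X_0$ is the unique solution of (LP) and of $(P_0)$.

In (Fuchs, 2003), part (a) is obtained for small $h$, and (1) is printed with $\le$. The strict inequality is necessary. The appendix shows that uniqueness can fail at equality, and that nothing else is lost there.

The original proof starts from the subgradient conditions for (QP) and builds a dual vector. It controls that vector through Gershgorin's theorem and a Neumann series for $(\bar A^T\bar A)^{-1}$, and it treats uniqueness by a further argument. Later treatments organize this differently. In (Tropp, 2004), a bound on $(\bar A^T\bar A)^{-1}$ yields an "exact recovery condition". Conclusions such as (a) are then obtained by solving (QP) on $S$ and using a subgradient of the restricted problem to prove global optimality (Tropp, 2006), (Tropp, 2009), (Wainwright, 2009).

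For part (c) alone there is a much shorter proof, which estimates the vectors in the null space of $A$ (Donoho, 2003), (Gribonval, 2003). It is the one given in textbooks (Foucart, 2013), (Lu, 2026). It does not apply directly to (QP), where competing vectors need not have the same image under $A$.

Our observation is that this estimate uses only the $p$ equations $\bar A^TAZ=0$, and not the whole system $AZ=0$. These are the normal equations of an orthogonal projection. The estimate therefore shows that projecting decreases the penalty in (QP), while Pythagoras' theorem shows that it does not increase the residual. This one step replaces the optimality conditions, the dual vector and the bound on the inverse. The simplification concerns the full statement (a)–(c). For (c) taken alone, the argument reduces to the known null space proof.

Reducing a penalized problem by projection is the idea behind the representer theorem (Schölkopf, 2001), where the fit is unchanged and Pythagoras' theorem is applied to the penalty. An $\ell_1$ representer theorem appears in (Song, 2013), under a hypothesis of the same form as Tropp's. We are not aware of an earlier proof of Fuchs' theorem along these lines. None of the cited results is used in the proof below.

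## 2. THE CRITERION

The function $F$ is continuous and $F(X)\ge h\|X\|_1$, so (QP) has a solution. On vectors supported in $S$, that is, vanishing outside $S$, it equals

$$f(\bar X)=\tfrac12\|\bar A(\bar X-\bar X_0)\|_2^2+h\|\bar X\|_1 .$$

Suppose that $\bar A$ has full column rank. Then $f$ is strictly convex and has at most one minimizer. At a point with the signs of $\bar X_0$ no component is zero, so $f$ is differentiable there, with gradient

$$\bar A^T\bar A(\bar X-\bar X_0)+h\operatorname{sign}\bar X_0 .$$

If the right-hand side of (2) has these signs, the gradient vanishes at that point, which therefore minimizes $f$.

To obtain (a) and (b), it is thus enough to show that $\bar A$ has full column rank and that every solution of (QP) is supported in $S$.

## 3. THE PROJECTION CONDITION

Both facts follow from the condition below, which we derive from (1) in the next section:

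$$Y\text{ supported in }S,\quad X\ne Y,\quad \bar A^TA(X-Y)=0\quad\Longrightarrow\quad\|Y\|_1<\|X\|_1. \qquad (C)$$

• If $AY=0$ for some nonzero $Y$ supported in $S$, then (C) with $X=0$ gives $\|Y\|_1<0$, which is absurd. So $\bar A$ has full column rank.

• Let $X$ be a vector not supported in $S$. Project $AX$ orthogonally onto the range $V$ of $\bar A$, and write the projection as $AY$ with $Y$ supported in $S$. Then $X\ne Y$ and $A(X-Y)$ is orthogonal to $V$, so (C) gives $\|Y\|_1<\|X\|_1$. Since $AY-b$ lies in $V$, we also have

$$\|AX-b\|_2^2=\|AY-b\|_2^2+\|A(X-Y)\|_2^2\ \ge\ \|AY-b\|_2^2 .$$

Hence $F(Y)<F(X)$, and $X$ does not solve (QP).

## 4. THE SPARSITY CONDITION

We now show that (1) implies (C). This is the computation of (Donoho, 2003) and (Gribonval, 2003), carried out under the weaker hypothesis in (C).

Put $Z=X-Y\neq0$. For $i\in S$, the equation $a_i^TAZ=0$ reads

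$$z_i=-\sum_{j\ne i}(a_i^Ta_j)\,z_j . \qquad (3)$$

Thus $|z_i|\le M(\|Z\|_1-|z_i|)$, that is, $|z_i|\le\frac{M}{1+M}\|Z\|_1$. We have $|x_i|\ge|y_i|-|z_i|$ on $S$ and $|x_j|=|z_j|$ outside $S$, so

$$\|X\|_1-\|Y\|_1\ \ge\ \|Z\|_1-2\sum_{i\in S}|z_i|\ \ge\ \Big(1-\frac{2pM}{1+M}\Big)\|Z\|_1 . \qquad (4)$$

The right-hand side is positive by (1). This proves (C), and with it (a) and (b).

**Remark:** The refinement given in (Fuchs, 2003) is obtained in the same way. Let $M_o$ be the largest $|a_i^Ta_j|$ over distinct $i,j\in S$, with $M_o=0$ if $p=1$, and replace (1) by

$$p<\frac{1+M_o}{M+M_o},\qquad\text{that is,}\qquad pM<1-(p-1)M_o .$$

Put $u=\sum_{i\in S}|z_i|$ and $v=\sum_{j\notin S}|z_j|$. Taking absolute values in (3) and summing over $S$ gives $(1-(p-1)M_o)\,u\le pMv$. Since $Z\ne0$, this forces $u<v$. The middle term of (4) equals $v-u$, so (C) holds again.

## 5. THE CASE OF THE LINEAR PROGRAM

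If $AX=b$ and $X\ne X_0$, then (C) with $Y=X_0$ gives $\|X_0\|_1<\|X\|_1$. So $X_0$ is the unique solution of (LP).

Any solution of $AX=b$ with at most $p$ nonzero components also satisfies (1). It is then the unique solution of the same problem (LP), and so equals $X_0$. This proves (c) and completes the proof of the theorem.

**Remark:** The conditions through which earlier proofs pass are by-products of (C). Let $\bar A^+=(\bar A^T\bar A)^{-1}\bar A^T$ and $j\notin S$. Take for $X$ the $j$-th coordinate vector, and take $\bar Y=\bar A^+a_j$. Then (C) gives

$$\|\bar A^+a_j\|_1<1 .$$

This is the exact recovery condition of (Tropp, 2004). It implies Fuchs' separability condition $|a_j^Td_0|<1$, where $d_0=\bar A^{+T}\operatorname{sign}\bar X_0$. Conversely, when $\bar A$ has full column rank, the hypothesis of (C) gives $\bar Y=\bar X+\sum_{j\notin S}x_j\bar A^+a_j$, so Tropp's condition implies (C). The two are therefore equivalent. The advantage of the form (C) is that it can be both verified and used without inverting a matrix.

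## 6. CONCLUSIONS

For unit-norm columns and under the strict bound (1), the recovery properties of $(P_0)$, (LP) and (QP) all follow from inequality (4). The linear program needs nothing more, and one orthogonal projection confines the quadratic program to the true support.

The argument also tolerates noise. Let $b=AX_0+e$, let $X$ and $Y$ be as in the projection step of section 3, and put $Z=X-Y$ and $\delta=1-2pM/(1+M)$. Expanding the square and using (4) gives

$$F(X)-F(Y)\ \ge\ \tfrac12\|AZ\|_2^2-e^TAZ+h\delta\|Z\|_1\ \ge\ \big(h\delta-\|A^Te\|_\infty\big)\|Z\|_1 .$$

Under (1), statement (a) therefore remains true for every $h>\|A^Te\|_\infty/\delta$. Results of this kind are obtained from optimality conditions in (Fuchs, 2005) and (Tropp, 2006).

## 7. APPENDIX

We examine the borderline case $p=\frac12(1+1/M)$, with $b=AX_0$.

• *Uniqueness can fail.* Take $p\ge2$, $n=2p-1$ and $m=2p$. Let the $a_j$ be the vertices of a regular simplex inscribed in the unit sphere, so that $\sum_ja_j=0$ and $a_i^Ta_j=-1/n$ for $i\ne j$. Then $M=1/n$ and $p=\frac12(1+1/M)$. The vectors

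$$X_0=(1,\dots,1,0,\dots,0)^T,\qquad X_1=(0,\dots,0,-1,\dots,-1)^T,$$

with $p$ nonzero components each, have the same image under $A$ and the same $\ell_1$ norm. So $X_0$ is the unique solution of neither (LP) nor $(P_0)$.

Moreover $\bar A^T\bar A\bar X_0=(p/n)\bar X_0$, so the right-hand side of (2) is $c\bar X_0$ with $c=1-hn/p$. For $0<h<p/n$ it has the required signs, but $F(cX_1)=F(cX_0)$. So $cX_0$ is not the unique solution of (QP).

• *Optimality always persists.* At equality, (4) still gives (C) with the conclusion $\|Y\|_1\le\|X\|_1$. The first point of section 3 then still gives full column rank. The second gives $F(Y)\le F(X)$, so (QP) has a solution supported in $S$. By section 2, that solution is given by (2) whenever the signs agree.

As in section 5, $X_0$ solves (LP). It also solves $(P_0)$, because a strictly sparser representation of $b$ would satisfy (1) and would be the only solution of (LP).
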